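# Design-based lower bounds and optimal unbalanced experiments for ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal ROC curve $R_n(\alpha)$ of a finite population is the fraction of treatment potential outcomes above the upper $\alpha$-quantile of the control potential outcomes. Li and Yu (2026) estimate it with a treated fraction that converges to a constant in $(0,1)$. We quantify the cost of this restriction, for outcomes without ties within an arm. Our lower bounds cover all sequential designs and all estimators, and rank-based procedures match them. When $\alpha\to0$ and $n\alpha\to\infty$, the minimax error over all populations has order $\sqrt\alpha$, and we find the exact limiting coverage at this scale. For populations sampled from a law with a concave ROC curve, the minimax rate for the whole curve in supremum norm is $(\log n/n)^{1/3}$. In both problems, designs that treat a fixed fraction admit no uniformly consistent estimator. Finally, consider a regularly varying and locally linear tail, with $k\to\infty$ control and $m$ treatment outcomes beyond the threshold. The optimal relative error falls from $\min(k,m)^{-1/2}$ to $(km)^{-1/4}$ if $k^{1/3}\ll m\ll k^3$, and to $(k/m)^{1/2}$ if $m\gg k^3$. A two-stage design attains both rates, with optimal constants when the index of regular variation is not one.

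## 1 Introduction

A randomized experiment reveals one potential outcome per unit, so each observation in one arm costs an observation in the other. For the average effect on bounded outcomes, assigning the arms with equal probability is minimax (Hull, 2026; Sudijono et al., 2026). The ROC curve, however, uses the arms asymmetrically. For example, to learn how many students would outscore the top $0.1\%$ of controls if treated, one arm must locate a threshold and the other must count exceedances. Li and Yu (2026) developed design-based inference for this estimand when the treated fraction tends to some $p\in(0,1)$. Their bands stay away from the ends of the curve, and their tail theory requires regular variation. This raises two questions. (i) What accuracy is possible when the design and the estimator are both unrestricted? (ii) Can that accuracy be reached from ranks alone?

We answer both questions in three settings. The common mechanism is that an arm containing almost every unit is almost a census.

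First, we consider one small level $\alpha$, with $n\alpha\to\infty$ and no condition on the population except distinct outcomes within each arm. Treating a fixed fraction of the units rules out uniform consistency. Treating about $\lambda/\alpha$ units gives an error of order $\sqrt\alpha$ with probability about $e^{-\lambda}$. For the right $\lambda$, this design has the best limiting worst-case coverage among all sequential designs.

Second, we consider the whole curve on $(0,1)$, for populations sampled from a law with a concave ROC curve. A fixed treated fraction again rules out uniform consistency. The minimax rate over all designs is $(\log n/n)^{1/3}$, attained by treating $(n/\log n)^{2/3}$ units.

Third, we return to regularly varying tails. The variance in Theorem 5 of Li and Yu (2026) has order $R(\alpha)+R'(\alpha)^2\alpha$. Under local linearity, and in an explicit range of $\alpha$, we show that the optimal order is the geometric mean of these two terms. For $R(v)=v^\gamma$, this shortens intervals by a factor of order $\alpha^{|1-\gamma|/4}$. Further into a tail with $\gamma<1$, the problem changes from Gaussian to Poisson, and the design from the first setting becomes optimal.

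Our work builds on optimal allocation. For the superpopulation ROC curve, Janes and Pepe (2006) derived the optimal ratio of the two sample sizes, which can at best halve the variance under balance. For the finite-population average effect, the variance under Neyman allocation is proportional to a geometric mean (Dai et al., 2023, Proposition 3.1). Our third setting uses the same algebra. Dai et al. keep the second moments of the two arms comparable, so that only constants improve, and their benchmark is the best Bernoulli design. Pilot-based allocation appears in Hahn et al. (2011), and Li and Simchi-Levi (2026) study sequential efficiency for superpopulation parameters.

Uniform results for empirical ROC curves typically assume a bounded slope (Hsieh and Turnbull, 1996) or use the weaker Lévy metric (Hajek and Kang, 2022). To our knowledge, the rates above, the Poisson regime, and the lower bounds over all designs are new.

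**Notation.** We write $a_n\ll b_n$ for $a_n/b_n\to0$, $a_n\sim b_n$ for $a_n/b_n\to1$, and $a_n\asymp b_n$ for equality of order. Let $Q(x)=2\Phi(x)-1$, where $\Phi$ is the standard normal distribution function. We often suppress the index $n$. Proofs are in the Supplementary Material.

## 2 Framework

### 2.1 ROC curve

A *population* is a fixed array $\{Y_i(0),Y_i(1)\}_{i=1}^n$ with no ties within either arm. There are no covariates. Let $y_1>\dots>y_n$ be the ordered control potential outcomes, and put
$$\mathcal U_j=\{i:Y_i(0)\ge y_j\},\qquad \mathcal V_j=\{i:Y_i(1)>y_j\},\qquad M_j=|\mathcal V_j|.$$
For $\alpha\in(0,1)$, let $k=\lfloor n\alpha\rfloor+1$. The curve $R_n(\alpha)$ of Li and Yu (2026) equals $M_k/n$, plus a fractional contribution from at most one treatment outcome tied with $y_k$. That contribution is at most $1/n$. It is negligible in our upper bounds and absent from our lower-bound constructions, so we drop it.

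### 2.2 Designs and estimation

A *design* assigns the $n$ units one at a time. The next unit and its arm may depend on all outcomes observed so far and on external randomization. Let $N$ be the final number of treated units. A *procedure* is a design together with an estimator $T$, which may use the numerical outcomes. Our lower bounds apply to confidence intervals and bands through their midpoints.

All our upper bounds use one estimator:
$$\widetilde R_n(\alpha)=\text{fraction of treated outcomes above the }\lceil k(1-N/n)\rceil\text{-th largest observed control outcome.}$$
It depends only on pooled ranks and is a differently rounded version of the plug-in estimator of Li and Yu. The rounding ensures that the threshold is exactly $y_k$ whenever $kN<n$ and no unit of $\mathcal U_k$ is treated.

## 3 Pointwise inference

For $c>0$, define
$$\Psi(c)=\max_{0\le\lambda\le1/2}e^{-\lambda}Q(c\sqrt\lambda),$$
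and let $\lambda_c$ be a maximizer. The function $\Psi$ increases from $0$ to $1$.

**Theorem 1.** *Suppose that $\alpha\to0$ and $n\alpha\to\infty$.*

*(i) For every $c>0$,*
$$\sup_{\text{procedures}}\ \inf_{\text{populations}}\ \mathbb P\{|T-R_n(\alpha)|\le c\sqrt\alpha/2\}\to\Psi(c).$$
*Complete randomization with $N=\lfloor\lambda_c/\alpha\rfloor$ and $T=\widetilde R_n(\alpha)$ attains the limit.*

*(ii) For procedures that always have $N\ge\rho n$, with $\rho>0$ fixed, and for every $\varepsilon_n\to0$,*
$$\inf_{\text{populations}}\mathbb P\{|T-R_n(\alpha)|\le\varepsilon_n\}\to0.$$

The factor $e^{-\lambda}$ is the probability that none of the top $k$ control outcomes is hidden by treatment. The other factor reflects sampling error in the treated arm. At 95% coverage, $\lambda_c\approx0.04$ and the half-width is about $6.3\sqrt\alpha$. This is informative only for very small $\alpha$, but no fixed-length interval can improve it asymptotically without further assumptions.

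## 4 Simultaneous inference

Write $\|\cdot\|_\infty$ for the supremum over all $\alpha\in(0,1)$, and fix $\beta\in[0,1/2)$. We begin with a bound for fixed populations whose curve may be very steep near zero.

**Theorem 2.** *Suppose that*
$$M_j-M_{j-1}\le L_n(n/j)^{1-\beta},\qquad 2\le j\le n.\tag{1}$$
*Under complete randomization with $1\le N=o(n)$, uniformly over such populations,*
$$\|\widetilde R_n-R_n\|_\infty=O_P\big(N^{-1/2}+L_nN^{1-\beta}/n\big).$$

For a joint law of $\{Y(0),Y(1)\}$ with continuous marginal survival functions $G_0$ and $G_1$, let $R=G_1\circ G_0^{-1}$. Let $\mathcal C_\beta$ be the class of such laws for which $R$ is concave on $(0,1)$ with right derivative at most $v^{\beta-1}$ at each $v$. The dependence between the two potential outcomes is unrestricted. For $\beta=0$ the derivative bound is automatic, so $\mathcal C_0$ requires only concavity.

In the next theorem, the units are drawn independently from a law in $\mathcal C_\beta$. Probabilities include this draw, and the target remains the finite-population curve $R_n$.

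**Theorem 3.** *Let $\varepsilon_n=(\log n/n)^{1/(3-2\beta)}$.*

*(i) Under complete randomization with $N=\lceil\varepsilon_n^{-2}\rceil$, $\|\widetilde R_n-R_n\|_\infty=O_P(\varepsilon_n)$ uniformly over $\mathcal C_\beta$.*

*(ii) There is an absolute constant $C$ such that, for every sequence of procedures and $0<c\le(1-2\beta)/300$,*
$$\limsup_n\ \inf_{\mathcal C_\beta}\ \mathbb P\{\|T-R_n\|_\infty\le c\varepsilon_n\}\le C\sqrt c.$$

*(iii) For procedures that always have $N\ge\rho n$, with $\rho>0$ fixed, and for every $\delta_n=o(n^{-\beta})$,*
$$\inf_{\mathcal C_\beta}\mathbb P\{\|T-R_n\|_\infty\le\delta_n\}\to0.$$

Thus, under concavity alone, a uniformly valid band of vanishing constant width exists for the entire curve, but not under any design with a fixed treated fraction.

## 5 Tail inference

### 5.1 Two regimes

**Assumption 1.** $R$ is a continuous distribution function on $[0,1]$ with $R(0)=0$. It has a positive continuous derivative on some $(0,v_0]$, and $vR'(v)/R(v)\to\gamma\in(0,\infty)$ as $v\downarrow0$. The level satisfies $\alpha\to0$ and $n\alpha\to\infty$. With $m=nR(\alpha)$, either
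$$k^{1/3}\ll m\ll k^3\quad\text{(Gaussian regime)}\qquad\text{or}\qquad m\gg k^3\quad\text{(Poisson regime)}.$$

Put $r=R'(\alpha)\sim\gamma m/k$, and define
$$\omega=\frac{\sqrt{m/k}}{r},\qquad h=\sqrt{k\omega},\qquad \tau^2=2r\sqrt{km}=2r^2h^2.$$
Here $\omega$ is the ratio of treated to control units under Neyman allocation, and $h$ is the resulting uncertainty in the rank of the threshold. We always have $h\ll k$ and $rh\ll m$. The Gaussian regime says exactly that $h\to\infty$ and $rh\to\infty$, and the Poisson regime says that $h\to0$.

**Assumption 2.** (i) $M_{\lceil ck\rceil}/m\to c^\gamma$ for every $c>0$. (ii) In the Gaussian regime, $M_{k+\lfloor th\rfloor}-M_k=rht+o(rh)$ for every real $t$.

These conditions parallel Assumption 6 of Li and Yu (2026), except that local linearity is required at the scale $h$ in place of their scale $\sqrt k$. By Lemma 4 below, Assumption 2 holds in probability for independent draws from any joint law with continuous marginals and ROC curve $R$.

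### 5.2 Design and confidence intervals

The following design does not need to know $R$, $\gamma$, or the regime. It requires that pilot outcomes be observed before the remaining units are assigned. Its estimate of $\gamma$ adapts the two-level estimator of Li and Yu.

**Algorithm 1.** *Input:* $\alpha$ and $\lambda\in(0,1/2]$.

1. Order the units uniformly at random, and set $\ell=2\lceil k^{1/4}\rceil$.
2. Assign the last $\lceil\ell/\alpha\rceil$ units to control. Let $t_1$ and $t_2$ be the $\ell$-th and $(\ell/2)$-th largest of their outcomes.
3. Treat units from the front until $\ell$ outcomes exceed $t_1$. Let $S$ be the number treated, and let $\ell'$ be the number of their outcomes above $t_2$.
4. Set $\widehat m=n\ell/S$, $\ \widehat r=(\widehat m/k)\log_2(\ell/\ell')$, and $\widehat\omega=\sqrt{\widehat m/k}\,/\,\widehat r$.
5. Complete the assignment so that exactly the first $N=\max\{\lfloor n\widehat\omega/(1+\widehat\omega)\rfloor,\lfloor\lambda/\alpha\rfloor\}$ units are treated.

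If a step is undefined or conflicts with an earlier assignment, finish arbitrarily.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(i) In the Gaussian regime, with $\chi_n=|\mathcal U_k\cap\mathcal V_k|/\sqrt{km}$,*
$$\frac{n\{\widetilde R_n(\alpha)-R_n(\alpha)\}}{\tau\sqrt{1+\chi_n}}\xrightarrow{d}\mathcal N(0,1).$$
*Let $\widehat\tau^2=2\widehat r\{\sqrt{k\widehat m}+\min(k,\widehat m)\}$. The interval $\widetilde R_n(\alpha)\pm c\widehat\tau/n$ has asymptotic coverage at least $Q(c)$. If $\gamma\ne1$, then $\chi_n\to0$, $\widehat\tau/\tau\to1$ in probability, and the coverage tends to $Q(c)$.*

*(ii) In the Poisson regime, with $\lambda=\lambda_c$, the interval $\widetilde R_n(\alpha)\pm c\sqrt{k\widehat m}/n$ has asymptotic coverage at least $\Psi(c)$, and $\widehat m/m\to1$ in probability.*

When $\gamma\ne1$, the unidentifiable association between the potential outcomes therefore disappears from the limit in (i).

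### 5.3 Lower bounds

**Theorem 5.** *Let Assumption 1 hold, fix $c>0$, and take any sequence of procedures, possibly depending on $R$. In each case below, some sequence of populations satisfying Assumption 2 has the stated property.*

*(i) In the Gaussian regime, $\limsup_n\mathbb P\{n|T-R_n(\alpha)|\le c\tau\}\le Q(c)$.*

*(ii) In the Poisson regime, $\limsup_n\mathbb P\{n|T-R_n(\alpha)|\le c\sqrt{km}\}\le\Psi(c)$.*

*(iii) If always $\rho\le N/n\le1-\rho$, with $\rho>0$ fixed, and $t_n=o(\sqrt m+r\sqrt k)$ is given, then $\mathbb P\{n|T-R_n(\alpha)|\le t_n\}\to0$.*

Part (iii) shows that the rate of Li and Yu cannot be improved within their class of designs. Parts (i) and (ii) show that Algorithm 1 is optimal among all designs, including the constant, when $\gamma\ne1$. When $\gamma=1$, its interval is within a factor $\sqrt2$ of the bound. In the Poisson regime, knowing the limiting curve $R$ gives no first-order gain over the procedure of Theorem 1.

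**Table 1.** Optimal order of the relative error $|T-R_n(\alpha)|/R(\alpha)$.

| Regime | Fixed treated fraction | Unrestricted design | Optimal allocation |
|---|---|---|---|
| $k^{1/3}\ll m\ll k$ | $m^{-1/2}$ | $(km)^{-1/4}$ | $n-N\sim\gamma n\sqrt{m/k}$ |
| $k\ll m\ll k^3$ | $k^{-1/2}$ | $(km)^{-1/4}$ | $N\sim\gamma^{-1}n\sqrt{k/m}$ |
| $m\gg k^3$ | $k^{-1/2}$ | $(k/m)^{1/2}$ | $N\sim\lambda_c\,n/k$ |

For example, with $R(v)=\sqrt v$, the transition between the last two rows occurs at $\alpha\asymp n^{-4/5}$. Theorems 4 and 5 do not cover the boundary $m\asymp k^3$ or the range $m=O(k^{1/3})$.

## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48, 600–607.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. arXiv:2305.17187.

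Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A* 183, 405–435.

Ericson, W. A. (1969). Subjective Bayesian models in sampling finite populations. *J. Roy. Statist. Soc. B* 31, 195–233.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42, 1957–1961.

Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.* 29, 96–108.

Hajek, B. and Kang, X. (2022). Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.

Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Ann. Statist.* 24, 25–40.

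Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Janes, H. and Pepe, M. (2006). The optimal ratio of cases to controls for estimating the classification accuracy of a biomarker. *Biostatistics* 7, 456–468.

Lévy, P. (1939). Sur la division d'un segment par des points choisis au hasard. *C. R. Acad. Sci. Paris* 208, 147–149.

Li, B. and Yu, H. (2026). Design-based causal inference for ROC curves. arXiv:2611.34057.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 39–48.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

# Supplementary Material

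## A Preliminaries

In the constructions we write $Y_i(0)=-U_i$ and $Y_i(1)=-V_i$, so that $M_j=\#\{i:V_i<U_{(j)}\}$. *Success* means that the estimator is within the stated tolerance.

Each lower bound averages the success probability over a prior on populations. Assignment probabilities depend only on past observations. Hence the posterior is the prior conditioned on the revealed outcomes, as if the assignment had been fixed in advance. This principle is standard in Bayesian survey sampling (Ericson, 1969).

When conditioning on a $\sigma$-field $\mathcal F$, it suffices to bound the conditional success probability along every sequence of realizations in $\mathcal F$-measurable events of probability tending to one. By Markov's inequality and a diagonal argument, these events can be chosen so that any countable list of limits in probability also holds conditionally along each such sequence. We use this convention throughout, and pass to subsequences on which the relevant ratios converge in $[0,\infty]$.

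For a uniformly random ordering and a set $D$ of units, let $X_D(t)$ be the number of members of $D$ among the first $t$ units, minus $t|D|/n$.

**Lemma 1.** *For an absolute constant $C$ and $0\le s\le s+u\le n$,*
$$\mathbb E\max_{s\le t\le s+u}\{X_D(t)-X_D(s)\}^2\le Cu|D|/n.$$

*Proof.* By exchangeability, take $s=0$. The process $X_D(t)/(n-t)$ is a martingale (Serfling, 1974), and $\mathbb EX_D(u)^2\le u|D|/n$. Doob's inequality proves the claim for $u\le n/2$. Longer ranges split into at most three such ranges. ∎

By symmetry, Lemma 1 also applies when the ordering is fixed and $D$ is a simple random sample.

**Lemma 2.** *Let $X\mid\pi\sim\mathrm{Bin}(u,\pi)$ and $\pi\sim\mathrm{Beta}(a,b)$, where $a\to\infty$ and $\bar\pi=a/(a+b)\le2/3$. Then*
$$\operatorname{Var}X=u\bar\pi(1-\bar\pi)\frac{a+b+u}{a+b+1}.\tag{2}$$
*If $\operatorname{Var}X\to\infty$, the standardized $X$ is asymptotically standard normal. If $\bar\pi\to0$ and $u\bar\pi\to\lambda<\infty$, then $X$ converges to $\mathrm{Poisson}(\lambda)$.*

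*Proof.* Formula (2) is the beta-binomial variance. Since $a,b\to\infty$, the variable $\pi$ is asymptotically normal, and both $\pi/\bar\pi$ and $(1-\pi)/(1-\bar\pi)$ tend to one. This gives the Poisson limit. Since $\operatorname{Var}X\le u\bar\pi+(u\bar\pi)^2/a$, a diverging variance forces $u\bar\pi\to\infty$. Then $(X-u\pi)/\sqrt{u\bar\pi(1-\bar\pi)}$ is asymptotically standard normal given $\pi$. It is therefore asymptotically independent of the standardized $u\pi$, and the normal limit follows. ∎

In the normal case, every interval of half-length $t$ has probability at most $Q(t/\sqrt{\operatorname{Var}X})+o(1)$, uniformly.

Let $\mu(\lambda)=\max_je^{-\lambda}\lambda^j/j!$, with $\mu(\infty)=0$.

**Lemma 3.** *Let $A$ and $B$ be independent, where $B$ is a constant plus a variable as in Lemma 2. Let $s,L\to\infty$, and let $\mathcal J$ be a set of integers with $\mathbb P(A\in\mathcal J)\to1$. Suppose the numbers $\phi(a)$, $a\in\mathcal J$, are at mutual distance at least $Ls$. Suppose also that, for some $\lambda\in[0,\infty]$,*
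$$\limsup\max_{a\in\mathcal J}\mathbb P(A=a)\le\mu(\lambda),\qquad\limsup s^2/\operatorname{Var}B\le\lambda.$$
*Then, for any deterministic sequence $t$, $\limsup\mathbb P\{|t-B-\phi(A)|\le cs\}\le\Psi(c)$. The limit is zero if $\lambda=\infty$.*

*Proof.* Given $B$, at most one $a\in\mathcal J$ yields success. This settles the case $\lambda=\infty$.

Let $\lambda<\infty$, so that $\operatorname{Var}B\to\infty$. If $\operatorname{Var}B\gg s^2$, conditioning on $A$ shows that the probability vanishes. If $\operatorname{Var}B=O(s^2)$, then $|B-\mathbb EB|\le Ls/4$ with probability tending to one. On that event, success requires $|t-\mathbb EB-\phi(A)|<Ls/2$, which at most one $a\in\mathcal J$ satisfies. By independence, the upper limit is at most $\mu(\lambda)Q(c\sqrt\lambda)$.

For $\lambda\le1/2$ we have $\mu(\lambda)=e^{-\lambda}$, and the claim follows. For $\lambda>1/2$, we use the known bound $\sqrt\lambda\,\mu(\lambda)\le(2e)^{-1/2}$ (Barbour et al., 1992). To verify it, note that $\lambda^{j+1/2}e^{-\lambda}/j!$ peaks at $\lambda=j+1/2$. The logarithm of the ratio of successive peaks is $\int_{j+1/2}^{j+3/2}\log x\,dx-\log(j+1)\le0$. Since $Q(x)/x$ decreases, we conclude that $\mu(\lambda)Q(c\sqrt\lambda)\le e^{-1/2}Q(c/\sqrt2)\le\Psi(c)$. ∎

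## B Proof of Theorem 1

**Upper bound.** Take any sequence of populations and $N=\lfloor\lambda/\alpha\rfloor$, with $0<\lambda\le1/2$. Then $N/n\to0$ and $kN/n\to\lambda<1$. No unit of $\mathcal U_k$ is treated with probability
$$\prod_{i=0}^{k-1}\{1-N/(n-i)\}\to e^{-\lambda}.$$
Given this event, the threshold is $y_k$, and $N\widetilde R_n(\alpha)$ is hypergeometric. The conditional mean and variance of $\widetilde R_n(\alpha)$ are
$$\theta=M_k/n+O(\alpha)\qquad\text{and}\qquad\{1+o(1)\}\,\alpha\theta(1-\theta)/\lambda.\tag{3}$$
If $N\theta(1-\theta)\to\infty$, the hypergeometric central limit theorem applies. If $N\theta(1-\theta)$ is bounded, the error is $O_P(\alpha)$. Since $\theta(1-\theta)\le1/4$, the limiting coverage is at least $e^{-\lambda}Q(c\sqrt\lambda)$ in both cases.

**The prior.** Put $s=n\sqrt\alpha/2$ for (i). For (ii), put $s=n\max(\varepsilon_n,\sqrt\alpha)$ and $c=1$. Choose integers $d\to\infty$ with $d\ll k$ and $d^2s\ll n$, so that $d\alpha\to0$. Let $g=\lceil ds\rceil$.

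Set $U_i=i$ for $i\le d$. Give $V_1,\dots,V_{dg}$ fixed distinct values, with $g$ of them in each interval $(j-1,j)$, $1\le j\le d$. Every other value is either *top*, meaning uniform on $(-1,0)$, or *bottom*, meaning uniform on $(d+1,d+2)$. The values are independent given their types, and the types are generated independently for the two arms:

- Draw $A$ uniformly from $\{k-d,\dots,k-1\}$. A uniformly random set of $A$ of the remaining $U_i$ is top.
- Draw $\pi\sim\mathrm{Beta}(d,d)$. Each remaining $V_i$ is independently top with probability $\pi$. Let $B$ count the top $V_i$.

Then $M_k=B+g(k-A)$. Given the data, $A$ and $B$ are independent. Condition on the data and assume $N\alpha\to\lambda\in[0,\infty]$.

**The posterior of $B$.** The posterior mean of $\pi$ tends to $1/2$. If $\lambda<\infty$, then $N=o(n)$, and (2) gives
$$\operatorname{Var}B\ge\{1-o(1)\}\frac{n^2}{4(N+2d+1)}.$$
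Thus $\limsup s^2/\operatorname{Var}B\le\lambda$ in case (i). In case (ii), $\lambda=\infty$.

**The posterior of $A$.** Among units $i>d$, let $u$ be the number treated and $x$ the number of observed top controls. Then $u\alpha\to\lambda$. On its feasible range, the hidden count $A-x$ has posterior weights $f(a)=\binom ua/\binom{n-d}{x+a}$. Uniformly on that range,
$$\frac{f(a+1)}{f(a)}=\frac{u-a}{a+1}\cdot\frac{x+a+1}{n-d-x-a}=\{1+o(1)\}\frac{\alpha(u-a)}{a+1}.\tag{4}$$
Let $\mathcal J$ consist of the values of $A$ at distance at least $\sqrt d$ from both ends of its prior range. Then $\mathbb P(A\in\mathcal J)\to1$. We claim that the largest posterior atom in $\mathcal J$, located at $x+a$ say, is at most $\mu(\lambda)+o(1)$. This is trivial for $\lambda=0$, so let $\lambda>0$.

Suppose first that $a$ is constant along the subsequence. If $\lambda<\infty$, then (4) gives $f(j)/f(a)\to\lambda^{j-a}a!/j!$ for each fixed $j\ge0$. Summing over $j$ bounds the atom by $e^{-\lambda}\lambda^a/a!+o(1)$. If $\lambda=\infty$, then $f(a+1)/f(a)\to\infty$, and the atom vanishes.

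Suppose next that $a\to\infty$ and $\alpha(u-a)/a\to\zeta\in[0,\infty]$. If $\zeta\ge1$, then (4) gives $\liminf f(a+i)/f(a)\ge1$ for every fixed $i\ge1$. If $\zeta<1$, the same holds for $f(a-i)/f(a)$. In either case the atom vanishes, and the claim is proved.

Lemma 3, with $\phi(a)=g(k-a)$ and $L=d$, now gives both lower bounds. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Let $p=N/n$ and $q=1-p$. Let $X_j$ be the number of treated units in $\mathcal U_j$, minus $pj$. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, no $\mathcal U_j$ with $pj\le\delta$ contains a treated unit. Applying Lemma 1 on the blocks $2^l\delta<pj\le2^{l+1}\delta$ gives
$$\mathbb P\{|X_j|>K(pj)^{1-\beta}\text{ for some }j>\delta/p\}\le\sum_{l\ge0}\frac{C2^{l+1}\delta}{K^2(2^l\delta)^{2-2\beta}}.$$
The series converges because $\beta<1/2$. Hence, for some $K\ge1$ and with probability at least $1-2\delta$, the first event holds and $|X_j|\le K(pj)^{1-\beta}$ for all $j$. We work on this event.

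Let $y_J$ be the $\lceil qj\rceil$-th largest observed control outcome. If $pj\le\delta$, then $J=j$. Otherwise, the identity $qJ-X_J=\lceil qj\rceil$ gives
$$|J-j|\le2|X_J|+2\le K'\{p\max(J,j)\}^{1-\beta}\le K'\delta^{-\beta}p\max(J,j).$$
Since $p\to0$, we have $J/j\to1$ uniformly. By (1),
$$|M_J-M_j|\le K''L_n(n/j)^{1-\beta}(pj)^{1-\beta}=K''L_nN^{1-\beta}.$$
The constants depend only on $\delta$ and $\beta$.

Finally, the sets $\mathcal V_j$ are initial segments of the ordering by $Y_i(1)$. By Lemma 1, the fraction of treated units in $\mathcal V_j$ differs from $M_j/n$ by $O_P(N^{-1/2})$, uniformly in $j$. ∎

### C.2 Proof of Theorem 3

**Part (i).** The variables $U_i=G_0\{Y_i(0)\}$ are uniform, and $V_i=G_0\{Y_i(1)\}$ has distribution function $R$ on $(0,1)$. We use three facts, each involving only one marginal:

- $U_{(j)}\ge\delta j/n$ for all $j$, with probability $1-\delta$ (Daniels, 1945).
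- All spacings of the $U_i$ are at most $2\log n/n$, with probability tending to one, by a union bound.
- With probability tending to one, every interval of $V$-probability $x$ contains at most $C(nx+\log n)$ of the $V_i$. This follows from the quantile transformation and Chernoff's bound on blocks of probability $\log n/n$.

On these events, $[U_{(j-1)},U_{(j)}]$ has $V$-probability at most $\{\delta(j-1)/n\}^{\beta-1}\,2\log n/n$. The number of $V_i$ in this interval bounds $M_j-M_{j-1}$. So (1) holds with $L_n=C_\delta\log n$, and Theorem 2 applies.

**The prior for (ii) and (iii).** Let $a\to0$ with $na\to\infty$, and put $b=1-a^\beta/8$. Draw $\theta$ uniformly from $[0,1/5]$. Let $U$ be uniform on $(0,1)$, and let $V$ be independent of $U$ with density
$$f_\theta(v)=\tfrac18a^{\beta-1}\mathbb I(v\le a)+b\{1+\theta\operatorname{sgn}(1/2-v)\},\qquad0<v<1.$$
This density is nonincreasing. It is at most $1$ for $v>1/2$. For $v\le1/2$, it is at most $v^{\beta-1}/8+6/5\le v^{\beta-1}$, since $v^{\beta-1}\ge\sqrt2$ there. So the law belongs to $\mathcal C_\beta$.

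**Many treated units.** We show that, for each fixed $K>0$,
$$\mathbb P\Big\{\|T-R_n\|_\infty\le\frac{a^{\beta-1}\log(na)}{100n},\ N\ge K/a\Big\}\le\frac C{\sqrt K}+o(1).\tag{5}$$
After the experiment, reveal every $V_i$ and every $U_i$ that lies in $(a/2,a]$. That interval contains $\{1+o_P(1)\}na/2$ of the $U_i$. The largest spacing between $l$ uniform points in $(0,1)$ is $\{1+o_P(1)\}\log l/l$ (Lévy, 1939). So, with probability tending to one, the widest gap between consecutive $U_i$ in $(a/2,a]$ exceeds $\log(na)/(2n)$. By independence, it contains $g\ge a^{\beta-1}\log(na)/32$ of the $V_i$, again with probability tending to one.

Suppose the gap follows the $i$-th control value in $(a/2,a]$. Let $W$ count the $V$-values below the gap, and let $A$ count the $U$-values in $(0,a/2]$. Then $M_{A+i}=W$ and $M_{A+i+1}=W+g$, where $i$, $W$ and $g$ are known. On the success event in (5), $A+i+1$ is the smallest $j$ with
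$$nT\{(j-1/2)/n\}>W+g/2.$$
Success therefore requires guessing $A$ exactly.

Given the revealed information, $A$ is a known number plus a $\mathrm{Bin}\{u,a/(2-a)\}$ variable, where $u$ counts the treated units with $U_i\notin(a/2,a]$. With probability tending to one, $u\ge N/2$. The largest binomial atom is then at most $C/\sqrt{Na}$, which proves (5).

**Few treated units.** We show that, for deterministic $N_1\ge1$ and $\varepsilon\gg n^{-1/2}$,
$$\mathbb P\{\|T-R_n\|_\infty\le\varepsilon,\ N\le N_1\}\le C\varepsilon\sqrt{N_1}+o(1).\tag{6}$$
We have $R_n(1/2)=a^\beta/8+b(1+\theta)/2+O_P(n^{-1/2})$. Up to an event of vanishing probability, success thus yields an estimate within $3\varepsilon$ of $\theta$.

Given $\theta$, the successive treated outcomes are independent. Each can be generated from one $\mathrm{Bernoulli}\{(1+\theta)/2\}$ variable and auxiliary randomness independent of $\theta$. On $\{N\le N_1\}$, the estimate is a function of $N_1$ such variables and auxiliary randomness. Integrating over $\theta$, the probability of being within $3\varepsilon$ is at most
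$$30\varepsilon\sum_{x=0}^{N_1}\sup_\theta\mathbb P\big[\mathrm{Bin}\{N_1,(1+\theta)/2\}=x\big]\le C\varepsilon\sqrt{N_1}.$$

**Conclusion.** For (ii), take $a=\varepsilon_n^2$. Then $a^{\beta-1}\log n/n=\varepsilon_n$ and $\log(na)\ge\frac13(1-2\beta)\log n$, so the tolerance in (5) is at least $c\varepsilon_n$. Add (5) with $K=1/c$ to (6) with $N_1=\lfloor1/(ca)\rfloor$ and $\varepsilon=c\varepsilon_n$.

For (iii), take $a=K_n/n$, with $K_n\to\infty$ so slowly that $a\to0$ and $\delta_n\le n^{-\beta}K_n^{\beta-1}\log K_n/100$. For every fixed $K$, eventually $\rho n\ge K/a$. Apply (5) and let $K\to\infty$. ∎

## D Proof of Theorem 4

**The pilot.** Note that $\ell\ll\min(k,m)$. Fix $c,x>0$. By Chebyshev's inequality and Assumption 2(i):

- the last $\lceil\ell/\alpha\rceil$ units contain $\ell\{c+o_P(1)\}$ members of $\mathcal U_{\lceil ck\rceil}$;
- the first $\lfloor x\ell n/m\rfloor$ units contain $\ell\{xc^\gamma+o_P(1)\}$ members of $\mathcal V_{\lceil ck\rceil}$.

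By the first statement, $t_1$ and $t_2$ have population ranks $k+o_P(k)$ and $k/2+o_P(k)$. By the second, and monotonicity in $c$ and $x$, we get $S\sim\ell n/m$ and $\ell'/\ell\to2^{-\gamma}$ in probability. Hence $\widehat m/m$, $\widehat r/r$ and $\widehat\omega/\omega$ all tend to one in probability.

Put $N_*=\lfloor n\omega/(1+\omega)\rfloor$. Then $N_*\asymp n\min(1,\sqrt{k/m})$ and $n-N_*\asymp n\min(1,\sqrt{m/k})$. The pilot therefore uses $o_P(N_*)$ treated units and $o(n-N_*)$ controls, and conflicts have vanishing probability.

**Part (ii).** Here $N_*\ll1/\alpha$. With probability tending to one, the treated units are the first $\lfloor\lambda/\alpha\rfloor$ in the random order, as under complete randomization. In (3), $\theta\sim m/n\to0$ and $N\theta\to\infty$. The standard deviation is asymptotic to $\sqrt{km/\lambda}/n$, which dominates the bias $O(k/n)$. The limiting coverage is thus at least $e^{-\lambda}Q(c\sqrt\lambda)$.

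**Part (i).** We combine the random-index argument of Anscombe (1952) with the quantile inversion of Ghosh (1971). Write $p=N/n$, $q=1-p$, $p_*=N_*/n$ and $q_*=1-p_*$. Now $N_*\gg1/\alpha$, so $N-N_*=o_P(np_*q_*)$. By Lemma 1 and the hypergeometric variance, for deterministic sets $D$,
$$X_D(N)-X_D(N_*)=o_P\big(\sqrt{p_*q_*|D|}\big),\qquad X_D(N_*)=O_P\big(\sqrt{p_*q_*|D|}\big).\tag{7}$$
Set
$$\xi_0=X_{\mathcal U_k}(N_*)/q_*=O_P(h),\qquad\xi_1=X_{\mathcal V_k}(N_*)/p_*=O_P(rh).$$
For $j=k+\lfloor th\rfloor$, the nested sets $\mathcal U_j$ and $\mathcal U_k$ differ by $o(k)$ units, while $\mathcal V_j$ and $\mathcal V_k$ differ by $o(m)$ units. So (7) gives
$$X_{\mathcal U_j}(N)/q=\xi_0+o_P(h),\qquad X_{\mathcal V_j}(N)/p=\xi_1+o_P(rh).\tag{8}$$

Let $y_J$ be the estimated threshold. The set $\mathcal U_j$ contains $qj-X_{\mathcal U_j}(N)$ controls. Hence $J\le j$ if and only if $j-k\ge X_{\mathcal U_j}(N)/q$. Applying (8) on arbitrarily fine finite grids of $t$ yields $J-k=\xi_0+o_P(h)$.

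Next, $n\widetilde R_n(\alpha)=\widehat M_J$, where $\widehat M_j=M_j+X_{\mathcal V_j}(N)/p$ is nondecreasing in $j$. By (8) and Assumption 2(ii),
$$\widehat M_{k+\lfloor th\rfloor}=M_k+rht+\xi_1+o_P(rh).$$
Monotonicity makes this uniform over bounded $t$. Therefore
$$n\widetilde R_n(\alpha)-M_k=r\xi_0+\xi_1+o_P(\tau).$$

The leading term is a centered sum, over a simple random sample of size $N_*$, of the scores $r\,\mathbb I(i\in\mathcal U_k)/q_*+\mathbb I(i\in\mathcal V_k)/p_*$. Since $k,m\ll n$, its variance is
$$\{1+o(1)\}\big(r^2k\omega+m/\omega+2r|\mathcal U_k\cap\mathcal V_k|\big)=\{1+o(1)\}\,\tau^2(1+\chi_n).$$
Such a sum is asymptotically normal if the largest centered score is negligible relative to the standard deviation of the sum (Hájek, 1960). The largest score is $O(r+r\omega+1+1/\omega)$. Divided by $rh$, these four terms become $1/h$, $h/k$, $1/(rh)$ and $rh/m$, all of which vanish. This proves the normal limit.

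The statements about coverage follow from $|\mathcal U_k\cap\mathcal V_k|\le\min(k,M_k)$ and the consistency of the pilot. If $\gamma\ne1$, regular variation forces $m/k\to0$ or $m/k\to\infty$, so $\min(k,m)\ll\sqrt{km}$. ∎

## E Proof of Theorem 5

### E.1 Sampled populations

**Lemma 4.** *Let Assumption 1 hold. Let $(U_i,V_i)$ be independent draws from a joint law that may depend on $n$. Suppose its marginals have densities, relative to the uniform law and to $R$ respectively, that tend to one uniformly. Then the following hold in probability.*

*(a) Assumption 2(i) holds.*

*(b) If $1\ll\Delta\ll k$ and $r\Delta\gg1+\sqrt k/\Delta$, then $M_{k+\lfloor t\Delta\rfloor}-M_k=r\Delta t+o(r\Delta)$, uniformly over bounded $t$.*

*(c) In the Poisson regime, if $U$ and $V$ are independent, then $\min(M_{k+1}-M_k,\ M_k-M_{k-1})\gg\sqrt{km}$.*

Since $rh^2=\sqrt{km}$, part (b) applies with $\Delta=h$ in the Gaussian regime. It applies with $\Delta=\sqrt k$ whenever $r\to\infty$. A general joint law with ROC curve $R$ reduces to this setting by applying $G_0$ to both outcomes, which changes each $M_j$ by at most one.

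*Proof.* The function $R$ is regularly varying with index $\gamma$, and $R'(v)\sim r$ whenever $v\sim\alpha$. In probability, $U_{(\lceil ck\rceil)}\sim c\alpha$, and the number of $V_i$ below $c\alpha$ is asymptotic to $c^\gamma m$. Monotonicity gives (a).

For (b), the law of large numbers for uniform spacings gives
$$U_{(k+\lfloor t\Delta\rfloor)}-U_{(k)}=\{t+o_P(1)\}\Delta/n.$$
Both order statistics lie within $O_P\{(\sqrt k+\Delta)/n\}$ of the $\alpha$-quantile of $U$. Fix $\epsilon>0$, and cover a neighborhood of that order by $O(1+\sqrt k/\Delta)$ deterministic intervals of length $\epsilon\Delta/n$. Each contains a binomial number of the $V_i$, with mean asymptotic to $\epsilon r\Delta$. By Chebyshev's inequality and a union bound, all these counts are simultaneously $\{1+o_P(1)\}\epsilon r\Delta$. Letting $\epsilon\downarrow0$ proves (b) for fixed $t$, and monotonicity gives uniformity.

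For (c), the two spacings adjacent to $U_{(k)}$ have exact order $1/n$ in probability. The numbers of $V_i$ in them are conditionally binomial, with means of order $r$. Finally, $r/\sqrt{km}\asymp\sqrt{m/k^3}\to\infty$. ∎

### E.2 The prior and its posterior

Let $\kappa=\sqrt{\min(k,m)}$ and $w=\kappa^{-1/4}$. Divide $[0,1]$ into the *top* $[0,(1-w)\alpha]$, the *window* $((1-w)\alpha,(1+w)\alpha]$, and the remainder.

Start with independent $U\sim\mathrm{Unif}(0,1)$ and $V\sim R$. Let $\bar\pi_0$ and $\bar\pi_1$ be their probabilities of falling in the top, given that they avoid the window. Then $\bar\pi_0\sim k/n$ and $\bar\pi_1\sim m/n$. Replace these two probabilities by independent variables
$$\pi_z\sim\mathrm{Beta}(\kappa,\nu_z-\kappa),\qquad\nu_z=\kappa/\bar\pi_z.$$
Keep the window probabilities and the conditional laws within the three intervals unchanged. Given $(\pi_0,\pi_1)$, draw all $2n$ values independently. Note that $1\ll\nu_z\ll n$.

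Since $\mathbb E|\pi_z/\bar\pi_z-1|\le\kappa^{-1/2}$, the conclusions of Lemma 4 hold under this prior. By a diagonal argument, there are sets of populations with prior probability tending to one, such that every sequence chosen from them satisfies Assumption 2. It therefore suffices to bound the prior average of the success probability.

Let $A$ and $B$ count the top $U_i$ and the top $V_i$. Let $W(j)$ count the window values of $V$ below the $j$-th smallest window value of $U$, extended to a nondecreasing function on all integers. In probability, $k-A\sim wk$, and the window contains about $2wk$ values of $U$. Hence, with probability tending to one,
$$M_j=B+W(j-A)\qquad\text{for }|j-k|\le wk/2.\tag{9}$$
This range suffices below, because $wk\gg\sqrt k+h$.

Let $\mathcal F$ be generated by the data and by all potential outcomes in the window, with their labels. Then $W$ is known, and $A$ and $B$ are conditionally independent. In arm $z$, let $e_z$ and $u_z$ count the observed and the unobserved values outside the window. Each of $A$ and $B$ is a known number plus a beta-binomial variable with $u_z$ trials. Its first shape parameter is at least $\kappa$, and its shape parameters sum to $\nu_z+e_z$.

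By Jensen's inequality, $\mathbb E(\pi_z\mid\mathcal F)\sim\bar\pi_z$ in probability. Given the data, each unobserved value falls in the window with a deterministic probability that tends to zero. Hence
$$u_0=\{1-o_P(1)\}N,\qquad u_1=\{1-o_P(1)\}(n-N).$$
Also $e_z+u_z\sim n$ in probability, $e_0\le n-N$, and $e_1\le N$.

From now on we condition on $\mathcal F$, under the convention of Section A. By (2), the conditional variances $v_0$ of $A$ and $v_1$ of $B$ satisfy
$$v_0\ge\{1-o(1)\}\frac{kN}{n-N+\nu_0},\qquad v_1\ge\{1-o(1)\}\frac{m(n-N)}{N+\nu_1}.\tag{10}$$

### E.3 The three bounds

**Part (i).** We first show that, for every design,
$$v_1+r^2v_0\ge\{1-o(1)\}\tau^2.\tag{11}$$
If $N\gg\nu_1$ and $n-N\gg\nu_0$, then (10) gives $v_0v_1\ge\{1-o(1)\}km$. The inequality $v_1+r^2v_0\ge2r\sqrt{v_0v_1}$ then yields (11). If instead $N=O(\nu_1)$ or $n-N=O(\nu_0)$, then (10) bounds the left side of (11) below by a constant multiple of $m^2/\kappa$. This dominates $\tau^2\asymp m^2/\sqrt{km}$.

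Suppose $v_0\gg h^2$. Given $B$, the integers $a$ with $|nT-B-W(k-a)|\le c\tau$ form an interval. Apply (9) and Lemma 4(b) at $t=\pm3c$, noting that $3crh>2c\tau$. Outside an event of vanishing probability, the interval can contain $A$ only if its length is at most $6ch+2$. Since $A$ is independent of $B$, Lemma 2 shows that the success probability vanishes.

Suppose instead that $v_0=O(h^2)$. Let $a=\lfloor\mathbb E(A\mid\mathcal F)\rfloor$, so that $A-a=O_P(h)$. By (9) and Lemma 4(b),
$$W(k-a)-W(k-A)=M_{k+A-a}-M_k=r(A-a)+o_P(\tau).$$
Consequently,
$$M_k=\{W(k-a)+ra\}+(B-rA)+o_P(\tau),$$
and the term in braces is known. By (11), if $A$ or $B$ contributes a nonvanishing share of the variance of $B-rA$, its own variance diverges, because $h\to\infty$ and $\tau\to\infty$. Lemma 2 and independence then make $B-rA$ asymptotically normal. Its variance satisfies (11), so the success probability is at most $Q(c)+o(1)$.

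**Part (ii).** Let $s=\sqrt{km}$, and assume $N\alpha\to\lambda\in[0,\infty]$. The hidden part of $A$ has mean $\{1+o(1)\}N\alpha$. By Lemma 2, the largest atom of $A$ tends to $\mu(\lambda)$. Since $\alpha\nu_1\sim\kappa k/m\to0$, (10) gives $\limsup s^2/v_1\le\lambda$.

Let $\mathcal J$ consist of the integers $a$ for which both increments of $W$ adjacent to $k-a$ are at least $Ls$. By (9) and Lemma 4(c), $\mathbb P(A\in\mathcal J)\to1$ if $L\to\infty$ slowly enough. Since $W$ is monotone, Lemma 3 applies with $\phi(a)=W(k-a)$ and gives the bound $\Psi(c)$.

**Part (iii).** By (10), $v_0/k$ and $v_1/m$ are bounded away from zero. If $r$ is bounded, then $t_n=o(\sqrt m)$. Conditioning on $A$ in (9) and applying Lemma 2 to $B$ shows that the success probability vanishes.

If $r\to\infty$, then $t_n=o(r\sqrt k)$. Repeat the interval argument of part (i), using Lemma 4(b) with $\Delta=\sqrt k$. For each $\epsilon>0$, outside an event of vanishing probability, success requires $A$ to lie in an interval determined by $B$ and of length at most $\epsilon\sqrt k$. By Lemma 2, this has probability $O(\epsilon)+o(1)$. Letting $\epsilon\downarrow0$ completes the proof. ∎
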